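# A superlinearly convergent acceleration of the successive orthogonal projections method, and a lower bound for sweeps times storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We modify the acceleration step of Martínez's block Kaczmarz method for $n$ nonlinear equations. Like him, we assume that the Jacobian is nonsingular and Hölder continuous with exponent $p$ at the solution. For any divisor $s$ of $n$, the new method keeps his local linear estimate at every iteration and converges locally with R-order at least $(1+p)^{s/n}$. It needs $O(sn)$ additional storage and no additional evaluations. For $m$ disjoint dense blocks of equal size, this gives order $(1+p)^{1/m}$, whatever $n$ is, at the original order of cost. We also prove a lower bound for methods that read two or more disjoint equal blocks cyclically and use boundedly many elementary operations: with storage $O(sn)$, a superlinear reduction of the error from a fresh start takes at least a constant times $n/s$ sweeps.

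## 1. Introduction

Consider the system
$$F(x)=0,\qquad F=(f_1,\dots,f_n)^T:D\subset\mathbb R^n\to\mathbb R^n,$$
and suppose that its Jacobian $J(x)$ is too large to be stored. The method of successive orthogonal projections divides the equations into $m$ blocks and projects onto the linearization of each block in turn. We call one pass through the blocks a *sweep*.

Martínez [15], extending a scheme of De Pierro, followed each sweep with an approximate minimization of the error along a line (see also [10]). He assumed that $J(x^*)$ is nonsingular and that $J$ is Hölder continuous at the solution $x^*$. His theorem says that, near $x^*$, each iteration multiplies the error by at most $\alpha+\theta$. Here $\theta>0$ is arbitrary and $\alpha<1$ is the constant of the unaccelerated method.

The recent theorems for nonlinear Kaczmarz methods with momentum [7,13] also give linear rates. For linear systems, Rieger [18] replaced the line by an affine space spanned by earlier iterates. With up to $n$ stored vectors, that method terminates within $n$ sweeps [12], and it has an improved linear bound [19]. Gu [11] obtained superlinear convergence from step sizes alone, for strictly convex quadratics.

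Newton's order is classical at two extremes. Brent's method [3] attains it in one pass, with storage of order $n^2$. Restarted conjugate gradients attain it in $n$ steps, with storage of order $n$ [5]; see [2] for conjugate gradients combined with linear Kaczmarz sweeps. Between these extremes, block conjugate gradients with $s$ columns solve a fixed linear system in $n/s$ steps if no rank is lost [16]. They can therefore produce a Newton step if the Jacobian is evaluated repeatedly at one point.

We prove two results.

* Under the hypotheses of [15], a search in a suitable plane preserves the estimate of [15] at each iteration and gives local R-order at least $(1+p)^{s/n}$ (Theorem 1). The ordering of the blocks and the relaxation of the projections are as free as in [15]. Only the derivatives that the sweeps already compute, at their moving points, are used. No nonsingular Jacobian is excluded.
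* Suppose that a method reads $m\ge2$ disjoint equal blocks cyclically, retains $S$ numbers between blocks, and reduces the initial error superlinearly in $N$ sweeps on an open set of linear systems. If its operations are tame, in the broad sense of Section 4, then $NS>n^2/36$ (Theorem 2). Our method has $NS=O(n^2)$.

Several ingredients are borrowed. The plane search is a sketched Newton step in the sense of [21]. The recurrence that supplies its second direction is O'Leary's [16], in the form of Craig [6]. The starting block and its scaling come from Eberly et al. [9]. The lower bound uses Abelson's model of real-valued communication [1]. Quadratic bounds for related matrix problems are known for bits [4] and for a restricted class of exact algebraic protocols [14]. We know of no earlier bound that covers discontinuous, nonalgebraic and only asymptotically exact methods.

Section 2 defines the method and Section 3 proves its local convergence. Section 4 gives the implementation and the lower bound. Section 5 discusses the limits of the results.

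### Notation

* $\|\cdot\|$ is the Euclidean or spectral norm, and $B(x,\epsilon)$ is an open ball.
* $Z^+$ is the Moore–Penrose inverse of $Z$.
* $\Pi[Z]=Z(Z^TZ)^+Z^T$ is the orthogonal projector onto the range of $Z$.
* $J_i$ is the Jacobian of the block $F_i$, and $J_*=J(x^*)$.
* R-order is understood as in [17, Chapter 9].

## 2. The proposed method

### General hypotheses

Throughout Sections 2 and 3, $D$ is open and convex, $F\in C^1(D)$, $F(x^*)=0$, $J_*$ is nonsingular, and
$$\|J(x)-J_*\|\le K\|x-x^*\|^p\qquad(x\in D)\tag{1}$$
for some $K,p>0$. Every component of $F$ occurs in at least one of the blocks $F_1,\dots,F_m$, and at most once in each. We fix $\delta\in(0,1]$.

We also fix a divisor $s$ of $n$ and put $N=n/s$. Divisibility can always be arranged by appending trivial equations in new unknowns.

### Basic definitions

For $w\in[\delta,2-\delta]^m$, the sweep from $x_0=x$ is
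$$u_i=-w_i\,[J_i(x_{i-1})J_i(x_{i-1})^T]^{-1}F_i(x_{i-1}),\qquad x_i=x_{i-1}+J_i(x_{i-1})^Tu_i,\tag{2}$$
for $i=1,\dots,m$. Let $u\in\mathbb R^n$ have as its $l$th entry the sum of the entries of $u_1,\dots,u_m$ that belong to $f_l$. Let $G$ have as its $l$th row the gradient of $f_l$ computed at the last occurrence of $f_l$ in the sweep. The matrix $G$ will never be stored.

The iteration of [15] is
$$A(x,w)=x-\frac{\langle F(x),u\rangle}{\|x_m-x\|^2}(x_m-x),\qquad A_R(x,w,\xi)=x_m+\xi\,[A(x,w)-x_m],$$
with $\xi\in[0,2]$. Given a second vector $v\in\mathbb R^n$, we replace it by
$$\begin{gathered}M=(u,v),\qquad Z=G^TM,\qquad \gamma=-(Z^TZ)^+M^TF(x),\\ x^{\rm new}=x_m+\xi\,(x+Z\gamma-x_m).\end{gathered}\tag{3}$$
For linear $F$, the point $x+Z\gamma$ is the point of $x+\operatorname{range}Z$ nearest to $x^*$.

To define $v$, we group the iterations into *cycles* of length $N$. At the start of a cycle we choose $\tau\in(0,1]$ and put
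$$E=\operatorname{diag}(I_s,\tau I_s,\dots,\tau^{N-1}I_s),\qquad Y=(I_s,\dots,I_s)^T\in\mathbb R^{n\times s}.$$
Let $G_j$ be the matrix $G$ of the $j$th sweep of the cycle. Starting from $Y_1=P_1=Y$, define
$$\begin{gathered}V_j=G_j^TEP_j,\qquad R_j=Y_j^TY_j,\qquad Q_j=V_j^TV_j,\\ Y_{j+1}=Y_j-EG_{j+1}V_jQ_j^+R_j,\qquad P_{j+1}=Y_{j+1}+P_jR_j^+R_{j+1}.\end{gathered}\tag{4}$$
Put $z_0=0$. The $j$th iteration of the cycle, from the current point $x$, is (3) with
$$v=z_{j-1}-EP_jc_j,\qquad c_j=Q_j^+\big[P_j^TEF(x)+V_j^TG_j^Tz_{j-1}\big].\tag{5}$$
After it we set
$$z_j=v-(1-\xi)u-\xi M\gamma.\tag{6}$$

The iterates are numbered $x^0,x^1,\dots$ across cycles. If $F(x^k)=0$, the method stops and the sequence is regarded as constant. The parameter $\tau$ may be fixed, or it may be computed from the first point $x^k$ of the cycle by
$$\tau=1-\frac1{2+\big|\log\|F(x^k)\|\big|}.\tag{7}$$

An example shows that the choice of $\xi$ cannot replace the second direction. Let $F$ be linear, with rows $(1,1,0)$, $(0,1,1)$, $(1,0,1)$ as blocks, and let $w=(1,1,1)$. The linear map (2) has the eigenvalue $\mu=(5+i\sqrt7)/16$. Let $\phi$ be a corresponding left eigenvector. A step $x+t(x_m-x)$ with real $t$ multiplies $|\phi^Tx|$ by
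$$|1-t(1-\mu)|\ge\frac{|\operatorname{Im}\mu|}{|1-\mu|}=\sqrt{7/128}.$$
So if $\phi^Tx^0\ne0$, no sequence $\xi^k$ makes $A_R$ converge superlinearly. With $s=1$, $\tau=1/2$ and $\xi=1$, the new method solves this system within three iterations. This follows from Lemmas 3 and 5 below, because the remainders vanish for linear $F$ and the determinant of Lemma 4 is $\Delta(1/2)=-417/512$.

## 3. A local convergence theorem

In Lemmas 1–3, the starting point lies in a sufficiently small ball about $x^*$. This ball and the constants in $O(\cdot)$ are independent of $w$, $\xi$, $v$ and $\tau$. Write $e=x-x^*$ and
$$T(w)=\big(I-w_m\Pi[J_m(x^*)^T]\big)\cdots\big(I-w_1\Pi[J_1(x^*)^T]\big),\qquad \alpha=\max_{w\in[\delta,2-\delta]^m}\|T(w)\|.$$
The first lemma is essentially contained in [15].

**Lemma 1.** *We have $\alpha<1$. The sweep is well defined, and*
$$x_m-x^*=T(w)e+O(\|e\|^{1+p}),\qquad u=O(\|e\|),\qquad G=J_*+O(\|e\|^p),$$
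$$x_m-x=G^Tu+O(\|e\|^{1+p}),\qquad G^{-1}F(x)=e+O(\|e\|^{1+p}).$$

*Proof.* For an orthogonal projector $\Pi$ and a real number $t$,
$$\|y-t\Pi y\|^2=\|y\|^2-t(2-t)\|\Pi y\|^2.\tag{8}$$
Thus the factors of $T(w)$ are nonexpansive, and $\|T(w)y\|=\|y\|$ forces $J_i(x^*)y=0$ for all $i$, hence $y=0$. Compactness gives $\alpha<1$.

By (1), $F(y)=J_*(y-x^*)+O(\|y-x^*\|^{1+p})$. Each $J_i(x^*)$ has independent rows. Induction on $i$ in (2) therefore gives $u_i=O(\|e\|)$ and
$$x_i-x^*=\big(I-w_i\Pi[J_i(x^*)^T]\big)(x_{i-1}-x^*)+O(\|e\|^{1+p}).$$
In particular, every gradient used in the sweep is within $O(\|e\|^p)$ of its value at $x^*$. All the assertions follow. ∎

**Lemma 2.** *For $x\ne x^*$, every $v$ and every $\xi\in[0,2]$,*
$$\|x^{\rm new}-x^*\|\le\|A_R(x,w,\xi)-x^*\|+O(\|e\|^{1+p})\le\alpha\|e\|+O(\|e\|^{1+p}).$$
*If $\xi=1$, then also $\|x^{\rm new}-x^*\|\le\|e+G^Tv\|+O(\|e\|^{1+p})$.*

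*Proof.* Put $f=e+G^Tu$, so that $x_m-x^*=f+O(\|e\|^{1+p})$. Since $M^TF(x)=Z^TG^{-1}F(x)$,
$$Z\gamma=-\Pi[Z]G^{-1}F(x)=-\Pi[Z]e+O(\|e\|^{1+p}),\tag{9}$$
whatever the rank of $Z$. As $G^Tu\in\operatorname{range}Z$, we have $(I-\Pi[Z])e=(I-\Pi[Z])f$. Hence
$$x^{\rm new}-x^*=f-\xi\,\Pi[Z]f+O(\|e\|^{1+p}).$$

By Lemma 1, both $\|x_m-x\|$ and $\|G^Tu\|$ are at least $(1-\alpha)\|e\|/2$. Also $\langle F(x),u\rangle=\langle G^{-1}F(x),G^Tu\rangle$. It follows that $A(x,w)-x=-\Pi[G^Tu]e+O(\|e\|^{1+p})$, and so
$$A_R(x,w,\xi)-x^*=f-\xi\,\Pi[G^Tu]f+O(\|e\|^{1+p}).$$
The first assertion now follows from (8), because $\|\Pi[Z]f\|\ge\|\Pi[G^Tu]f\|$ and $\|f\|\le\alpha\|e\|+O(\|e\|^{1+p})$.

For $\xi=1$, the leading term of $x^{\rm new}-x^*$ is $(I-\Pi[Z])e=(I-\Pi[Z])(e+G^Tv)$. This gives the second assertion. ∎

**Lemma 3.** *Let $x^0,\dots,x^N$ be the points of a cycle whose last iteration has $\xi=1$, and let $\rho=\|x^0-x^*\|$. Then*
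$$\|x^N-x^*\|\le\big\|(I-\Pi[V_N])\cdots(I-\Pi[V_1])\big\|\,\rho+O(\rho^{1+p}).$$

*Proof.* Put $e_j=x^j-x^*$. By Lemma 2, $\|e_j\|\le\rho$. In the $j$th iteration let
$$\hat e=G_j^{-1}F(x^{j-1})=e_{j-1}+O(\rho^{1+p}).$$
Since $P_j^TEF(x^{j-1})=V_j^T\hat e$, formula (5) says that
$$\hat e+G_j^Tv=(I-\Pi[V_j])(\hat e+G_j^Tz_{j-1}).\tag{10}$$
By (9), $M\gamma=G_j^{-T}Z\gamma=O(\rho)$. Induction with (6) and (10) shows that $v$ and $z_j$ are $O(\rho)$ throughout the cycle.

By (3) and Lemma 1,
$$e_j-e_{j-1}=J_*^T[(1-\xi)u+\xi M\gamma]+O(\rho^{1+p}).$$
Therefore the vectors $h_j=e_j+J_*^Tz_j$ satisfy $h_0=e_0$ and
$$h_j=e_{j-1}+G_j^Tv+O(\rho^{1+p})=(I-\Pi[V_j])h_{j-1}+O(\rho^{1+p}).$$
The first equality for $j=N$ and the second assertion of Lemma 2 give $\|e_N\|\le\|h_N\|+O(\rho^{1+p})$. Iterating the second equality finishes the proof. ∎

### Some auxiliary matrices

Define
$$H=EJ_*J_*^TE,\qquad \Delta(\tau)=\det(Y,HY,\dots,H^{N-1}Y).$$
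The function $\Delta$ is a polynomial in $\tau$. The next lemma is a one-parameter version, for positive definite matrices, of a result proved in [9] for independent scaling parameters.

**Lemma 4.** *We have $\Delta(\tau)\ne0$ for all small $\tau>0$. In particular, $\Delta$ has finitely many zeros.*

*Proof.* The case $N=1$ is trivial. Let $a,b>0$ be the smallest and largest eigenvalues of $J_*J_*^T$, so that $aE^2\preceq H\preceq bE^2$. For small $\tau$ the intervals $[a\tau^{2j},b\tau^{2j}]$, $j=0,\dots,N-1$, are disjoint. By the minimax principle, each contains exactly $s$ eigenvalues of $H$. Let $\Lambda_j$ be the corresponding spectral projector.

Take a unit vector $y$ in the range of $\Lambda_j$, and split it into parts $y_0,\dots,y_{N-1}\in\mathbb R^s$. Then
$$a\|Ey\|^2\le y^THy\le b\tau^{2j},\qquad b^{-1}\|E^{-1}y\|^2\le y^TH^{-1}y\le a^{-1}\tau^{-2j}.$$
Thus $\|y_i\|\le\sqrt{b/a}\,\tau^{|i-j|}$, and $\|Y^Ty\|=\|\sum_i y_i\|\ge1/2$ for small $\tau$. The range of $\Lambda_j$ has dimension $s$, so passing to the adjoint gives
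$$\tfrac12\|g\|\le\|\Lambda_jYg\|\le\sqrt N\,\|g\|\qquad(g\in\mathbb R^s).$$

Suppose that $\sum_{k=0}^{N-1}H^kYg_k=0$, where not all $g_k$ vanish. Put $t_{jk}=\tau^{2jk}\|g_k\|$ and apply $\Lambda_j$ to the sum. The $k$th term then has norm between $t_{jk}/C$ and $Ct_{jk}$, with $C\ge1$ independent of $\tau$. Since the terms cancel, there are two indices $k_j<k'_j$ at which
$$t_{jk}\ge\beta\max_l t_{jl},\qquad \beta=1/(NC^2).$$

Let $\tau<\beta$. We claim that $k'_{j+1}\le k_j$. Otherwise $k=k_j$ and $k'=k'_{j+1}$ would satisfy
$$\beta\le\frac{t_{j+1,k'}}{t_{j+1,k}}=\tau^{2(k'-k)}\frac{t_{jk'}}{t_{jk}}\le\frac{\tau^2}{\beta},$$
which is false. Hence $k'_0>k_0>k_1>\dots>k_{N-1}$. These are $N+1$ distinct elements of $\{0,\dots,N-1\}$, a contradiction. ∎

A bar will denote the matrices obtained from (4) when every $G_j$ equals $J_*$. In that case (4) is the block conjugate gradient recurrence [16] for $H$. We include the usual argument to show that no rank is lost.

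**Lemma 5.** *If $\Delta(\tau)\ne0$, then $\bar R_j$ and $\bar Q_j$ are nonsingular for $j\le N$, and*
$$(I-\Pi[\bar V_N])\cdots(I-\Pi[\bar V_1])=0.$$

*Proof.* We omit the bars. For $j\le N$, the range $\mathcal K_j$ of $(Y,\dots,H^{j-1}Y)$ has dimension $js$. We show by induction that $(Y_1,\dots,Y_j)$ and $(P_1,\dots,P_j)$ both have range $\mathcal K_j$, and that
$$P_i^TY_j=0,\qquad P_i^THP_j=0\qquad(i<j).$$
This is clear for $j=1$. Assume it up to $j$. Then $R_i$ and $Q_i=P_i^THP_i$ are nonsingular for $i\le j$. If $j<N$, we have
$$HP_i=(Y_i-Y_{i+1})R_i^{-1}Q_i\qquad(i\le j).\tag{11}$$
Since $\mathcal K_{j+1}=\mathcal K_j+\operatorname{range}HP_j$, this proves the assertion on ranges for $j+1$.

Next, $P_j^TY_j=R_j$. Multiplying $Y_{j+1}=Y_j-HP_jQ_j^{-1}R_j$ by $P_i^T$, for $i\le j$, shows that the columns of $Y_{j+1}$ are orthogonal to $\mathcal K_j$. By (11), $P_i^THY_{j+1}$ is then $0$ for $i<j$ and $-Q_jR_j^{-1}R_{j+1}$ for $i=j$. So $P_i^THP_{j+1}=0$ for $i\le j$, and the induction is complete.

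Finally, $V_i^TV_j=P_i^THP_j$. The ranges of $V_1,\dots,V_N$ are thus mutually orthogonal and of dimension $s$, and they span $\mathbb R^n$. ∎

**Lemma 6.** *Let $\Delta(\tau)\ne0$, and let $L\ge1$ bound the norms of $\bar Y_j,\bar P_j,\bar V_j,\bar R_j^{-1},\bar Q_j^{-1}$ for $j\le N$. If $\|G_j-J_*\|\le\eta$ for all $j$, then*
$$\big\|(I-\Pi[V_N])\cdots(I-\Pi[V_1])\big\|\le CL^{r}\eta,$$
*where $C$ and $r$ depend only on $N$ and $\|J_*\|$.*

*Proof.* The matrices $\Pi[V_j]=V_jQ_j^+V_j^T$ are obtained from $E,Y,G_1,\dots,G_N$ by a fixed finite list of transpositions, sums, products and pseudoinversions. In the barred computation, every intermediate result is bounded by a constant times a power of $L$. Every matrix $\bar X$ to be inverted has $\|\bar X^{-1}\|\le L$.

While the perturbations are at most $1$, a sum or product enlarges their bound by at most a constant times a power of $L$. If $\|X-\bar X\|\le1/(2L)$, then $X$ is nonsingular and $\|X^{-1}-\bar X^{-1}\|\le2L^2\|X-\bar X\|$. Induction along the list gives $C_0$ and $r$ such that
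$$\|\Pi[V_j]-\Pi[\bar V_j]\|\le C_0L^r\eta\qquad\text{whenever }C_0L^r\eta\le1.$$
In this case Lemma 5 gives the assertion with $C=NC_0$. Otherwise the assertion holds because a product of orthogonal projectors has norm at most $1$. ∎

We can now prove the main result.

**Theorem 1.** *Assume the general hypotheses, and let $0<\theta<1-\alpha$. There is $\epsilon>0$ such that the following statements hold for all $x^0\in B(x^*,\epsilon)$, $w^k\in[\delta,2-\delta]^m$ and $\xi^k\in[0,2]$. The constants do not depend on these choices.*

*(i) For any choice of $\tau$ in each cycle, the sequence is well defined and converges to $x^*$. As long as $x^k\ne x^*$,*
$$\|x^{k+1}-x^*\|\le\|A_R(x^k,w^k,\xi^k)-x^*\|+C\|x^k-x^*\|^{1+p}\le(\alpha+\theta)\|x^k-x^*\|.$$

*(ii) Suppose that the last iteration of each cycle has $\xi=1$, and that $\tau$ is fixed outside a finite set determined by $J_*$ and $s$. Then*
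$$\|x^{k+N}-x^*\|\le C_\tau\|x^k-x^*\|^{1+p},\qquad k=0,N,2N,\dots$$

*(iii) Suppose that the last iteration of each cycle has $\xi=1$, and that $\tau$ is given by (7). Then there is $\kappa\ge0$ such that, as long as $x^k\ne x^*$,*
$$\|x^{k+N}-x^*\|\le C\|x^k-x^*\|^{1+p}\,\big|\log\|x^k-x^*\|\big|^{\kappa},\qquad k=0,N,2N,\dots$$

*In cases (ii) and (iii), the R-order of convergence is at least $(1+p)^{s/n}$.*

*Proof.* Part (i) follows from Lemma 2 by induction. Consider a cycle starting at $x^k$, and put $\rho=\|x^k-x^*\|$. By (i) and Lemma 1, $\|G_j-J_*\|=O(\rho^p)$ throughout the cycle. If $\Delta(\tau)\ne0$, Lemmas 3 and 6 give
$$\|x^{k+N}-x^*\|\le CL^r\rho^{1+p}.$$
Together with Lemma 4, this proves (ii).

By Lemma 4, $\Delta$ has no zero in some interval $[\tau_1,1)$ with $\tau_1>0$. On this interval, the entries of the matrices that define $L$ are rational functions of $\tau$ without poles. So we may take $L=C(1-\tau)^{-r'}$ for some $r'\ge0$. Near $x^*$, $\|F(x^k)\|$ lies between two constant multiples of $\rho$. For small $\epsilon$, rule (7) therefore gives $\tau\in[\tau_1,1)$ and $(1-\tau)^{-1}=O(|\log\rho|)$. This proves (iii).

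In both cases, for each $p'<p$, every sufficiently late cycle reduces the error from $\rho$ to at most $\rho^{1+p'}$. The errors decrease within the cycles. Hence the R-order is at least $(1+p')^{1/N}$, and we let $p'$ tend to $p$. ∎

## 4. Computational cost

### Implementation

A cycle can be carried out as follows. Terms containing $P_0$ are omitted.

**Step 0.** Choose $\tau$, and set $Y_1=Y$ and $z_0=0$. For $j=1,\dots,N$ perform Steps 1–4.

**Step 1.** Perform the sweep (2), and compute $F(x)$ along with it. When row $l$ of $G_j$ appears, update row $l$ of $Y_j$ by (4) if $j>1$. Add the contribution of this row to
$$G_j^TEY_j,\qquad G_j^TEP_{j-1},\qquad G_j^Tu,\qquad G_j^Tz_{j-1},$$
and discard it.

**Step 2.** Compute $R_j$, $P_j$, $V_j=G_j^TEY_j+(G_j^TEP_{j-1})R_{j-1}^+R_j$ and $Q_j$.

**Step 3.** Compute $c_j$ and $v$ by (5), and $G_j^Tv=G_j^Tz_{j-1}-V_jc_j$.

**Step 4.** Compute the next iterate by (3), and $z_j$ by (6).

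Under rule (7), the first value $F(x)$ of a cycle is computed ahead of the sweep, in a separate pass. Since $A(x,w)$ also requires $F(x)$, the number of evaluations per iteration is that of [15].

The additional storage consists of five $n\times s$ arrays and a bounded number of vectors and $s\times s$ matrices. The additional work per sweep is $O(s\,\mathrm{nnz}+s^2n)$, where $\mathrm{nnz}$ is the number of nonzero entries of $G$.

For $m$ disjoint dense blocks of $q=n/m$ rows, the implementation in [15] holds a $q\times n$ matrix and spends order $qn^2$ operations per sweep on factorizations. The choice $s=q$ preserves both orders of magnitude and gives R-order at least $(1+p)^{1/m}$.

### A lower bound

Call a set or map *tame* if it is definable, with real parameters, in the real exponential field. This includes every map computed by a bounded number of arithmetic operations, comparisons, roots, exponentials, logarithms and pseudoinversions. Tame maps need not be continuous. Suprema, limits and derivatives of tame maps are tame.

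This structure is o-minimal [20], and we use three standard consequences [8, Section 4].

* A tame real function of $t>0$ has a limit in $[-\infty,\infty]$ as $t\downarrow0$.
* A tame set with empty interior is nowhere dense.
* The domain of a tame map has a finite cylindrical decomposition into cells on which the map is $C^2$.

**Lemma 7.** *Let $\varphi(X,t)$ be tame on $U\times(0,t_0)$, where $U$ is an open box.*

*(a) After shrinking $U$ and $t_0$, the map $\varphi$ is $C^2$.*

*(b) If $\varphi(X,t)$ has a finite limit $\varphi_0(X)$ as $t\downarrow0$ for each $X$, then after further shrinking, $\varphi_0$ is $C^1$ and $D_X\varphi(X,t)\to D\varphi_0(X)$ for each $X\in U$.*

*Proof.* Above an open cell of the base, the lowest cell of the decomposition has the form $0<t<\psi(X)$, with $\psi$ continuous and positive. It contains a product of the required kind. This proves (a).

For (b), shrink $U$ so that $\varphi_0$ is $C^1$. By subtracting it and taking components, we may assume that $\varphi$ is real and tends to $0$. Let $\partial$ be a partial derivative in $X$, and put $\ell(X)=\lim_{t\downarrow0}\partial\varphi(X,t)$.

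Suppose that $\{\ell\ne0\}$ has an interior point. By Baire's theorem, so does one of the relatively closed sets
$$\{X:\ \pm\partial\varphi(X,t)\ge1/k\ \text{ for all }0<t<1/k\},\qquad k\in\mathbb N,\ k>1/t_0.$$
By the mean value theorem, this contradicts $\varphi\to0$. Hence $\{\ell\ne0\}$ is nowhere dense. We shrink $U$ to avoid these finitely many sets. ∎

Divide the equations into two consecutive nonempty groups of $n_1$ and $n_2$ rows, and put $h=\min(n_1,n_2)$. For the linear system $X(x-x^*)=0$, the data of group $\nu$ are its rows $X_\nu$ and the right-hand side $d_\nu=X_\nu x^*$.

A *tame method with $N$ sweeps and storage $S$* is a computation
$$\sigma_0=0,\qquad \sigma_j=\Phi_j(\sigma_{j-1},x^0,X_{\nu(j)},d_{\nu(j)})\in\mathbb R^S\quad(1\le j\le2N),\qquad x^N=\Psi(\sigma_{2N},x^0).$$
Here $\Phi_j$ and $\Psi$ are tame, $\nu(j)=1$ for odd $j$, and $\nu(j)=2$ for even $j$. In this subsection $N$ is any positive integer. Storage is limited only when the method passes from one group to the other.

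**Theorem 2.** *Suppose that a tame method with $N$ sweeps and storage $S$ satisfies*
$$\|x^N-x^*\|=o(\|x^0-x^*\|)\qquad\text{as }x^0\to x^*$$
*for every pair $(X,x^*)$ in a nonempty open set on which $X$ is nonsingular. Then $NS>h^2/4$.*

*Proof.* Assume that $NS\le h^2/4$.

*Reduction to one small parameter.* Let $\omega(X,x^*,t)$ be the smaller of $1$ and the supremum of $\|x^N-x^*\|/\|x^0-x^*\|$ over $0<\|x^0-x^*\|\le t$. This function is tame and decreases to $0$ as $t\downarrow0$. By Lemma 7(a) and Dini's theorem, the convergence is uniform on some box of pairs $(X,x^*)$.

Fix $x^0$ in the interior of the second factor of that box, and fix $b\ne0$. Put $y(X)=X^{-1}b$, and consider the systems with $x^*=x^0+t\,y(X)$. Their right-hand sides $d_\nu=X_\nu x^0+tb_\nu$ depend only on $X_\nu$ and $t$. For $X$ in an open box $U=U_1\times U_2$,
$$g(X,t):=\frac{x^N-x^0}{t}\longrightarrow y(X)\qquad(t\downarrow0).$$

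*The level sets of the stored numbers.* Let $\Sigma_j(X,t)=(\sigma_0,\dots,\sigma_j)$. By Lemma 7(a), we may assume that $g$ and all $\Sigma_j$ are $C^2$. We may also assume that the partial derivatives $D_{X_\nu}\Sigma_j$ have constant rank, since ranks are tame integer-valued functions. Let
$$\mathcal T_j^\nu(X,t)=\ker D_{X_\nu}\Sigma_j\subset\mathbb R^{n_\nu\times n},$$
and let $\Pi_j^\nu$ be the orthogonal projector onto this space. It is tame and $C^1$. Write $\nu'=3-\nu$.

Fix $t$. A level set of $\Sigma_j$ is described by the equations $\Phi_i(\sigma_{i-1},\dots)=\sigma_i$, $i\le j$, with prescribed values $\sigma_i$. Each equation involves only one of $X_1$ and $X_2$. So the level set is a product $\mathcal L_1\times\mathcal L_2$. By the constant rank theorem, $\mathcal L_\nu$ is a manifold with tangent space $\mathcal T_j^\nu$. We obtain four properties.

1. The derivative of $\Pi_j^\nu$ vanishes in the directions of $\mathcal T_j^{\nu'}$. Indeed, moving within $\mathcal L_{\nu'}$ changes neither $\mathcal L_\nu$ nor $X_\nu$.
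2. If $\nu\ne\nu(j)$, then $\mathcal T_j^\nu=\mathcal T_{j-1}^\nu$, because step $j$ adds no equation on $X_\nu$.
3. The space $\mathcal T_0^\nu$ is all of $\mathbb R^{n_\nu\times n}$, and $\mathcal T_j^\nu$ has codimension at most $NS$. Indeed, each of the $N$ steps with $\nu(j)=\nu$ adds at most $S$ to the codimension.
4. The derivative of $g$ vanishes on $\mathcal T_{2N}^\nu$, because $g$ is constant on the level sets of $\Sigma_{2N}$.

As $t\downarrow0$, the projectors converge, since they are bounded and tame. Their limits are orthogonal projectors of the same ranks. By Lemma 7(b), on a smaller box these limits are $C^1$ and properties 1–4 persist, with $y$ in place of $g$. From now on, $\Pi_j^\nu$ and $\mathcal T_j^\nu$ denote the limits.

*Descent on $j$.* Define
$$W_j^\nu(X)=\operatorname{span}\big\{z\in\mathbb R^n:\ \dim\{Bz:B\in\mathcal T_j^\nu(X)\}\le h/2\big\}.$$
Choose a basis $z_1,\dots,z_r$ of $W_j^\nu$ from this spanning set. The map $B\mapsto(Bz_1,\dots,Bz_r)$ takes $\mathbb R^{n_\nu\times n}$ onto a space of dimension $rn_\nu$. It takes $\mathcal T_j^\nu$ into a subspace of dimension at most $rh/2$. By property 3, $r(n_\nu-h/2)\le NS\le h^2/4$. Therefore
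$$\dim W_j^\nu\le h/2.\tag{12}$$

Let $\mathcal P(j,\nu)$ be the statement that $y(X)\in W_j^\nu(X)$ for all $X\in U$. The derivative of $y$ along a variation $B$ of $X_\nu$ is $-X^{-1}\iota_\nu(By)$, where $\iota_\nu$ pads a vector with zeros in the rows of the other group. By property 4, $By=0$ for all $B\in\mathcal T_{2N}^\nu$. So $\mathcal P(2N,\nu)$ holds for both $\nu$.

We claim that $\mathcal P(j,\nu)$ implies $\mathcal P(j,\nu')$. Fix $X$ and $B\in\mathcal T_j^{\nu'}(X)$. Follow the integral curve through $X$ of the vector field $\Pi_j^{\nu'}(\cdot)B$, which moves only $X_{\nu'}$. By property 1, $\mathcal T_j^\nu$ is constant along this curve, and hence so is $W_j^\nu$. By $\mathcal P(j,\nu)$, the vector $y$ stays in this fixed subspace. Differentiating at $X$ gives
$$X^{-1}\iota_{\nu'}\big(By(X)\big)\in W_j^\nu(X).$$
By (12), the vectors $By(X)$ with $B\in\mathcal T_j^{\nu'}(X)$ form a space of dimension at most $h/2$. Thus $y(X)\in W_j^{\nu'}(X)$, as claimed.

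If $\mathcal P(j,\nu)$ holds for both $\nu$, property 2 gives $\mathcal P(j-1,\nu)$ for one $\nu$, and the claim gives it for the other. We arrive at $\mathcal P(0,\nu)$. But $W_0^\nu=\{0\}$ by property 3, whereas $y(X)\ne0$. This contradiction proves the theorem. ∎

For $m\ge2$ disjoint blocks of equal size, we can divide the equations at a block boundary with $h\ge n/3$. Theorem 2 then gives $NS>n^2/36$. With prescribed $w^k$ and $\xi^k$, our method is tame, has $S=O(sn)$, and uses $n/s$ passes per cycle, or $n/s+1$ under rule (7). Its cycle length is therefore optimal for its storage, up to an absolute constant, for every $s$.

## 5. Conclusions

One more search direction, generated from derivatives that the sweeps already supply, turns the local linear convergence theorem of [15] into a superlinear one under the same hypotheses. The old estimate remains valid at every iteration. Among tame cyclic methods, the least number of sweeps that reduces the initial error superlinearly with storage of order $sn$ is of order $n/s$. In particular, with disjoint equal blocks and $m\ge2$, no tame rule for $w^k$ and $\xi^k$ that retains $O(n)$ numbers can achieve this in fewer than a constant times $n$ sweeps.

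The results are local and assume exact arithmetic. The constants in Theorem 1(ii) and (iii) depend on the conditioning of a block Krylov matrix and may be large. We have made no numerical experiments.

Theorem 2 concerns a cycle begun with no information about the Jacobian. It does not bound the asymptotic R-order of methods that carry information from one cycle to the next. Whether such methods can exceed order $1+O(S/n^2)$, for fixed $p$, is left open.
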